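# Restoring Concavity at Every Iteration Beats the Cube-Root Rate for Smooth Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear concave function with $S$ slopes can be learned by smoothing one sample gradient into one slope and then projecting back onto the concave functions. The projection is known not to prevent convergence. We show that it improves the rate. Assume uniform sampling, a fixed stepsize, slopes taken from a smooth strictly decreasing function, and bounded nondegenerate noise whose law varies regularly with the slope, as in the censored newsvendor problem. After $S\log^3S$ iterations, the error at interior slopes is $S^{-3/8+o(1)}$, and this exponent is exact. If the noise has the same law at every slope, averaging $n$ iterates with $S\approx n^{4/5}$ gives interior root mean square error at most $n^{-2/5+o(1)}$. Both rates beat the $n^{-1/3}$ of isotonic regression, which imposes concavity only once.

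**Keywords:** Stochastic gradient methods, concave approximation, isotonic regression, rate of convergence

---

Suppose that we want to approximate

$$F(x)=\mathbb E\,[f(x,\omega)],\qquad 0\le x\le S,$$

where $f(\cdot,\omega)$ is concave and linear between integers. Each experiment reveals one slope of one realization. The approximation will be used inside an optimization model, so it must be concave after every experiment.

Godfrey & Powell (2001) built such approximations for the newsvendor problem. Topaloglu & Powell (2003) proved convergence of the leveling algorithm, which repairs concavity by copying the updated slope to the neighbors that conflict with it. Powell, Ruszczyński & Topaloglu (2004) used a Euclidean projection instead, giving the SPAR algorithm. Nascimento & Powell (2009) and Jiang & Powell (2015) carried these ideas into dynamic programs. These convergence theorems keep the number of slopes fixed. They do not explain why the repair is useful, since its practical role is to share information among many slopes that have few observations each.

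The natural benchmark is to store $n$ observations and impose concavity once, by isotonic regression. When the slopes decrease smoothly and strictly, its pointwise error has exact order $n^{-1/3}$ (Brunk (1970)). Tang, Banerjee & Kosorok (2012) prove the same for binary observations on grids of spacing polynomially smaller than $n^{-1/3}$. In the online setting with an adversarial sampling order, projected gradient descent can have linear regret (Kotłowski, Koolen & Malek (2016)). One might therefore expect a one-pass projection method at best to match the benchmark.

We prove that it does better. We study SPAR with a fixed stepsize and uniform sampling, under the smoothness and noise assumptions A.1–A.3 below. All errors are measured away from the ends of the domain.

* The error of the current iterate is $S^{-3/8+o(1)}$ once $n\ge S\log^3S$, with a matching lower bound for this algorithm (theorem 2.1). Taking $S\approx n/\log^3 n$ gives $n^{-3/8+o(1)}$. This covers the newsvendor problem.
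* If the noise law is common to all slopes, the averaged iterate with $S\approx n^{4/5}$ has root mean square error at most $n^{-2/5+o(1)}$ (theorem 2.2).

The exponent $2/5$ is the optimal one for regression with two derivatives (Stone (1980)). It can also be reached by combining isotonic regression with a kernel smoother (Mukerjee (1988), Mammen (1991)). What is new here is that the repeated projection does the smoothing by itself. We know of no earlier rate faster than $n^{-1/3}$ for this family of algorithms on such fine grids.

Several tools are adapted from other settings. The periodic problem over a parabola follows the treatment of convex hull peeling by Calder & Smart (2020). Comparing a solution at several points at once is in the spirit of Ishii & Lions (1990), and our three-point determinant is motivated by Karlin & McGregor (1959). The exponential weights in lemma 2.6 follow Davies (1987). Iterate averaging is as in Polyak & Juditsky (1992).

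Section 1 describes the algorithm. Section 2 gives the assumptions and proves the rates. Four of the lemmas are proved in the appendix.

## 1 Basic Notation

Let $v_j=F(j)-F(j-1)$ for $j\in\{1,\dots,S\}$. Let $\Pi$ be the Euclidean projection onto the nonincreasing vectors in $\mathbb R^S$. Figure 1 states the algorithm.

> **Step 0.** Choose a nonincreasing vector $\hat v^0$ and a stepsize $\alpha\in(0,1]$.
>
> **Step 1.** At iteration $k\ge1$, draw an index $s^k$ and observe a sample gradient $Y^k$ there.
>
> **Step 2.** Form $y$ from $\hat v^{k-1}$ by replacing coordinate $s^k$ with $(1-\alpha)\hat v^{k-1}_{s^k}+\alpha Y^k$. Set $\hat v^k=\Pi(y)$ and return to step 1.

*Figure 1: SPAR with a fixed stepsize.*

The partial sums of $\Pi(y)$ form the least concave majorant of the partial sums of $y$ (Robertson, Wright & Dykstra (1988)). Thus the projection gives a common value to one run of slopes that begins or ends at $s^k$, and it preserves their sum.

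For example, let $\hat v^{k-1}=[6\ \ 4\ \ 3\ \ 1\ \ 0]$, $\alpha=0.5$, $s^k=3$ and $Y^k=9$. Leveling produces $[6\ \ 6\ \ 6\ \ 1\ \ 0]$, while figure 1 produces $[6\ \ 5\ \ 5\ \ 1\ \ 0]$.

We write $\bar v^n$ for the average of $\hat v^k$ over $n/2<k\le n$. For $0<\beta<1/2$, the interior indices are $\mathcal J_\beta=\{j:\beta S\le j\le(1-\beta)S\}$.

## 2 Rates of Convergence for One Dimensional Concave Functions

We fix $\alpha$ and a constant $M\ge1$, and let $S\to\infty$.

**A.1.** $v_j=v(j/S)$, where $-M\le v'\le-1/M$ on $[0,1]$ and $v'$ is $M$-Lipschitz.

**A.2.** The pairs $(s^k,Y^k)$ are i.i.d. and $s^k$ is uniform. Given $s^k=j$, $Y^k$ has the law of $v_j+\xi_j$, where $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\ge1/M$. Also $|Y^k|\le M$ and $|\hat v^0_j|\le M$.

**A.3.** For all $i,j$ and every convex $\phi$, $\ \mathbb E\phi(\xi_i)\le\mathbb E\phi\big((1+M|i-j|/S)\,\xi_j\big)$.

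A.3 holds when the $\xi_j$ have a common law. It also holds for the newsvendor, where $Y$ is the price times $1_{\{\text{demand}\ge j\}}$ minus the unit cost, provided that A.1 holds and $\mathbb P(\text{demand}\ge j)$ stays away from $0$ and $1$. Indeed, every centered law on an interval is dominated in convex order by the centered law on its endpoints.

Positive constants $c,C$ may depend on $M$, $\alpha$ and other fixed parameters, but not on $S$. An event holds *w.h.p.* if its probability is $1-O(S^{-A})$ for every $A$, uniformly in $\hat v^0$. The iterates form a homogeneous Markov chain in $[-M,M]^S$. By restarting it, a statement about any iterate $n\ge S\log^3S$ reduces to the case $n=\lceil S\log^3S\rceil$.

We use two standard inequalities.

* **McDiarmid (1989).** If a function of $k$ independent variables changes by at most $C$ when one variable changes, it deviates from its mean by more than $u\sqrt k$ with probability at most $2e^{-2u^2/C^2}$.
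* **Freedman (1975).** A martingale started at zero, with increments bounded by $C$ and total conditional variance at most $V$, exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2V+2Cu)}$.

### 2.1 The Proof Technique

We reverse the sign and rescale so that a typical projection has size one. Put $N=\sqrt S$. Represent index $j$ by the cell $((j-1)/N,j/N]\subset[0,N]$, and let iteration $k$ end at time $k/N$. Times are multiples of $1/N$ in $[0,N^2]$, and we round durations without comment. Define

$$h_t=-N\hat v^{Nt}_j\ \text{ on cell } j,\qquad q(x)=-Nv(x/N),\qquad g_t=h_t-q.$$

Then $1/M\le q'\le M$ and $|q''|\le M/N$. Let $H_t$, $Q$ and $w_t=H_t-Q$ be the primitives of $h_t$, $q$ and $g_t$ that vanish at zero. Let $\bar q$ equal $q(j/N)$ on cell $j$, and put $I_\beta=[\beta N,(1-\beta)N]$.

At each iteration choose a point $s$ uniformly in the sampled cell. Let $\chi$ rise linearly from $0$ to $1$ across that cell and be constant on either side. Write conv for the greatest convex minorant. The iteration becomes

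$$H\mapsto\operatorname{conv}(H+a\chi),\qquad a=b-\frac{\alpha}{N}\big(h(s)-\bar q(s)\big),\qquad b=-\alpha\xi. \tag{1}$$

Let $X_{t_0,t}=\sum a_k\chi_k$, summed over the iterations in $(t_0,t]$. Define the *flux* $K_{t_0,t}\ge0$ by

$$H_t=H_{t_0}+X_{t_0,t}-K_{t_0,t}. \tag{2}$$

One iteration increases $K$ by at most $|a|\le C$.

Freedman's inequality and a union bound over grid points give the following. W.h.p., for all $z=y'-y\ge1$ and all $0\le t-t_0\le\tau$ with $z\tau\ge\log^2N$,

$$X_{t_0,t}(y')-X_{t_0,t}(y)=-\frac\alpha N\int_{t_0}^t\big[w_u(y')-w_u(y)\big]\,du+O\big(\sqrt{z\tau}\log N\big). \tag{3}$$

The proof has two main parts. We first show that where $H$ has curvature $\rho$, the flux per unit time is close to $\mu/\sqrt\rho$. This decreases with $\rho$, so the projections act as a diffusion. We then turn this fact into a bound on how rough $g$ can be.

The exponent can be anticipated as follows. The restoring term in (3) acts in time $N$, during which diffusion covers distance $\sqrt N$. Noise averaged over that distance leaves an error $N^{1/4}$, which is $S^{-3/8}$ in the original units.

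### 2.2 Properties of the Projection

Let $e_{s,b}$ equal $0$ to the left of $s$, $b$ to its right, and $\min(0,b)$ at $s$. On a compact interval $W$, call a continuous convex function $G'$ an *update of $G$ by $e$ with tolerance $\varrho$* if two conditions hold: $G'\le G+e+\varrho$, and $G'$ is affine on every interval where $G'<G+e-\varrho$.

**Lemma 2.1** *Let $G',H'$ be updates of continuous functions $G,H$ by the same lower semicontinuous $e$, with tolerance $\varrho$. Then*

$$\max_W(G'-H')\le\max\Big\{\max_W(G-H)+2\varrho,\ \max_{\partial W}(G'-H')\Big\}.$$

**Proof:** Outside the relatively open set $\{H'<H+e-\varrho\}$, we have $G'-H'\le G-H+2\varrho$. On each component of that set, $G'-H'$ is convex and so is bounded by its values at the endpoints. $\square$

To measure the flux we use a *periodic model* on $\mathbb R$. Let $P$ be a quadratic with $P''=\rho\in(0,3M]$, and fix a period $p$. Set

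$$G_0=P,\qquad G_k=\operatorname{conv}(G_{k-1}+b_k\psi_{s_k}),\qquad \psi_s(y)=\Big\lceil\frac{y-s}{p}\Big\rceil-\frac{y-s}{p}.$$

The pairs $(s_k,b_k)$ are i.i.d., $s_k$ is uniform on an interval of length $p$, and $b_k$ is bounded and centered given $s_k$.

The operator conv is monotone and concave, and it commutes with the addition of affine functions. Hence $G_k-P$ is periodic, $G_k(y)$ is concave in $(b_1,\dots,b_k)$, and changing one sample changes $G_k$ by at most $C$ in the supremum norm. By convexity, $G_k-P$ is $C(k+1)$-Lipschitz. McDiarmid's inequality on a net therefore gives

$$\mathbb P\Big(\sup_y|G_k(y)-\mathbb EG_k(y)|>C+u\sqrt k\Big)\le C(p+1)(k+1)e^{-cu^2}. \tag{4}$$

Suppose that $b_k$ has law $\nu$ independently of $s_k$. Translation invariance makes $P-\mathbb EG_k$ a constant. By dilation, this constant depends on $p$ and $\rho$ only through $\ell=p\sqrt\rho$. Call it $j_\ell(k)$.

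**Lemma 2.2** *There is $\mu(\nu)\in[c,C]$ such that, for $\ell\ge2$ and $k\ge0$,*

$$|j_\ell(k)-\mu(\nu)k/\ell|\le C(\ell^{3/2}+k\ell^{-3/2})\log\ell .$$

*The constants depend only on an upper bound for $|b|$ and a positive lower bound for its variance. The number $\mu(\nu)$ is nondecreasing in convex order, and multiplying $b$ by $\lambda>0$ multiplies it by $\lambda^{3/2}$.*

Let $\nu_x$ be the law of $b$ in the cell containing $x$, and put

$$J(x,\rho)=\mu(\nu_x)/\sqrt\rho,\qquad J_0(x)=J(x,q'(x)).$$

By A.3 and lemma 2.2, $\mu(\nu_x)$ and $J_0(x)$ change by at most $Cz/N$ over a distance $z\ge1$.

The next lemma compares the algorithm with a falling parabola. The *parabolic boundary* of $W\times[t_0,t_1]$ consists of the points with $t=t_0$ or $y\in\partial W$.

**Lemma 2.3** *W.h.p. the following holds simultaneously for all choices of the parameters. Let $W\subset[0,N]$ have grid endpoints and length $p$, and let $x\in W$. Let $P$ be a quadratic with $P''=\rho\in[N^{-1/2},3M]$ and $\ell=p\sqrt\rho\ge\log N$. Suppose that $|g|\le B$ on $W\times[t_0,t_1]$, where $B\ge N^{1/4}$. Put $m=p(t_1-t_0)$ and*

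$$D_t=H_{t_0}-K_{t_0,t}-P+(t-t_0)J(x,\rho),\qquad \mathcal E_0=(\ell^{3/2}+m\ell^{-3/2})\log N+mB/N.$$

*Then the maxima of $D$ and of $-D$ on $W\times[t_0,t_1]$ exceed their maxima on the parabolic boundary by at most $C\mathcal E_0$. Also, $X_{t_0,t}$ oscillates by at most $C\mathcal E_0$ on $W$.*

Under a weak regularity condition, we can dispense with the values on the sides of the rectangle.

**Lemma 2.4** *Fix $0<\delta<1/100$. W.h.p. the following holds simultaneously for all choices of the parameters. Let $N^{5\delta}\le r\le\sqrt N$ and $N^{1/4}\le B\le N/r$. Put*

$$\tau=r^2N^{-2\delta},\qquad R=rN^{3\delta/2},\qquad \mathcal E=r^{3/2}\log N+r\tau B/N,$$

*and let $t_0\le t\le t_0+\tau$. Suppose that on $[x-3R,x+3R]\subset[0,N]$ we have $|g|\le B$ during $[t_0,t]$ and $\operatorname{osc}g\le R/\log N$ during $[t_0,t)$. If $P$ is a quadratic with $P''=\rho\in[1/(2M),2M]$ and $H_{t_0}\le P$ on $[x-r,x+r]$, then*

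$$H_{t_0}(x)-K_{t_0,t}(x)\le P(x)-(t-t_0)J(x,\rho)+C\mathcal E .$$

*If instead $H_{t_0}\ge P$ there, the reverse inequality holds with $-C\mathcal E$.*

On $[x-r,x+r]$, $H_{t_0}$ is within $r\operatorname{osc}g_{t_0}+Mr^3/N$ of a quadratic of curvature $q'(x)$. The hypotheses of lemma 2.4 therefore imply

$$K_{t_0,t}(x)=(t-t_0)J_0(x)+O\Big(r\operatorname*{osc}_{[x-r,x+r]}g_{t_0}+\mathcal E\Big). \tag{5}$$

We say that $\mathcal B(\theta)$ holds if, for every $\beta$, there is $C$ such that w.h.p. $|g|\le N^\theta$ on $I_\beta\times[CN\log^2N,N^2]$. The last lemma of this section starts an induction on $\theta$.

**Lemma 2.5** *$\mathcal B(\theta)$ holds for every $\theta>1/2$.*

### 2.3 Proof of the Rates

Fix $0<\gamma<1/100$. For a triple $x_1<x_2<x_3$ with gaps $z_1,z_2$, put

$$z=\min(z_1,z_2),\qquad Z=(z_1^2+z_1z_2+z_2^2)^{1/2},\qquad (c_1,c_2,c_3)=(z_2,\,z_1+z_2,\,z_1),$$

$$\mathcal Du=c_1u(x_1)-c_2u(x_2)+c_3u(x_3).$$

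Thus $\mathcal Dw/(z_1z_2)$ is the difference between the averages of $g$ over the two gaps. The coefficient $c_i$ does not depend on $x_i$, and the other two coefficients are affine in $x_i$.

We will bound $\mathcal Dw$ by a multiple of

$$\Theta_\sigma=\sigma^{1/2}\big(Z^{5/2}+\sigma^5Z^{-5/2}\big)\Big(\omega-\frac{\omega^{3/2}}6\Big),\qquad \omega=\frac{3\sqrt3}{2}\,\frac{z_1z_2(z_1+z_2)}{Z^3}.$$

Write $\Gamma=Z(\sigma/z)^{1/2}$, and let $\partial_i$ denote differentiation in $x_i$. We need three properties.

**(P1)** $\Theta_\sigma\asymp z_1z_2\{(\sigma Z)^{1/2}+\sigma(\sigma/Z)^{9/2}\}$. In particular, $\Theta_\sigma\ge c\sigma z_1z_2$ and $\Theta_\sigma\ge c\Gamma z^2$. Also $\Theta_\sigma\le\Theta_{\lambda\sigma}\le\lambda^6\Theta_\sigma$ for $\lambda\ge1$.

**(P2)** $\sum_i\partial_i^2\Theta_\sigma\le-c\Gamma$.

**(P3)** When $Z/\sigma$ is bounded below,

$$|\partial_i^2\Theta_\sigma|\le C\Gamma,\qquad |\nabla\partial_i^2\Theta_\sigma|\le C\Gamma/z,\qquad |\sigma\partial_\sigma\nabla\Theta_\sigma|\le C\sigma^{1/2}Z^{3/2}.$$

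If in addition $z_1/Z$ is small enough, then $\partial_1^2\Theta_\sigma\le-c\Gamma$, $\partial_2^2\Theta_\sigma\le-c\Gamma$ and $|\partial_3^2\Theta_\sigma|\le Cz_1(\sigma/Z)^{1/2}$. The symmetric statement holds for $z_2$.

Property (P1) follows from $\omega\asymp z_1z_2/Z^2$. For (P2), use polar coordinates in the plane orthogonal to $(1,1,1)$. The radius is $\sqrt{2/3}\,Z$, and $\omega=\sin3\vartheta$ with $0<\vartheta<\pi/3$. Both powers $Z^{\pm5/2}$ lead to the same angular expression,

$$\Big(\partial_\vartheta^2+\frac{25}4\Big)\Big(\omega-\frac{\omega^{3/2}}6\Big)=-\frac{11}4\omega+\frac73\omega^{3/2}-\frac98\omega^{-1/2}\le-\frac98\omega^{-1/2}.$$

For (P3), when $z_1\le z_2$ write $\Theta_\sigma=z_1A_1-z_1^{3/2}A_2$ and differentiate. Here $A_1,A_2$ are smooth up to $z_1=0$, and $A_2\asymp\sigma^{1/2}Z$. Their derivatives of order $k$ are $O(\sigma^{1/2}Z^{3/2-k})$ and $O(\sigma^{1/2}Z^{1-k})$, respectively.

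**Proposition 2.1** *Assume A.1–A.3 and $\mathcal B(\theta)$, where $\frac14+4\gamma\le\theta\le\frac12+\frac\gamma8$. Put $B=N^\theta$ and $\sigma_1=B^2N^{-1/2-\gamma}$. For every $\beta$, w.h.p., for all $t\ge CN\log^2N$ and $y,y'\in I_\beta$,*

$$|g_t(y)-g_t(y')|\le C\big(\sigma_1\max\{\sigma_1,|y-y'|\}\big)^{1/2}.$$

**Proof:** We work on the event that (3) and lemma 2.4 hold and $|g|\le B$ on $I_\beta\times[T,N^2]$, where $T=CN\log^2N$. Small constants $\eta_1,\eta_2,\eta$ will be chosen in this order.

By (P1), we can choose $\sigma_2=CB$ so that $\eta\Theta_{\sigma_2}\ge4Bz_1z_2\ge2|\mathcal Dw|$ for all triples in $I_\beta$. Use smooth cutoffs to choose $\sigma(y,t)\in[\sigma_1,\sigma_2]$ with these properties:

* $\sigma=\sigma_2$ if $y\notin I_{2\beta}$ or $t\le T+N\log^2N$.
* $\sigma=\sigma_1$ if $y\in I_{3\beta}$ and $t\ge T+2N\log^2N$.
* $|\partial_y^k\log\sigma|\le CN^{-k}\log N$ for $k=1,2$, and $|\partial_t\log\sigma|\le C/(N\log N)$.

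With $\bar x$ denoting the mean of the triple, we claim that

$$|\mathcal Dw_t|\le\eta\,\Theta_{\sigma(\bar x,t)}\qquad\text{for all triples in } I_\beta \text{ and all } t\ge T. \tag{6}$$

Call the quotient of the two sides the *ratio*. A triple with ratio above $1/2$ has $\bar x\in I_{2\beta}$, $t>T+N\log^2N$ and $Z\le CB^2/\sigma\le CN^{1/2+\gamma}$. Over distances $O(N^{0.6})$ and times $N$, $\sigma$ changes by a factor $1+o(1)$.

If all ratios at some time are at most $\lambda$, then, in such a neighborhood of any point of $I_{2\beta}$,

$$|g(y)-g(y')|\le C\lambda\eta\big(\sigma\max\{\sigma,|y-y'|\}\big)^{1/2}. \tag{7}$$

For $|y-y'|\ge\sigma$, take $[y,y']$ as one gap and shrink the other gap to zero, first on the left and then on the right. For closer points, pass through a third point at distance of order $\sigma$. Where $\sigma$ is constant, this argument needs no restriction on $|y-y'|$. Thus (6) implies the proposition on $I_{4\beta}$, which is enough because $\beta$ is arbitrary.

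Suppose that (6) first fails at time $t$.

**[1] Choosing a violating triple.** Let $\lambda^*>1$ be the supremum of the ratios at time $t$. It is finite by (P1). By (7) and (P1), triples with $Z\le\eta_1\sigma$ have ratio at most $\lambda^*/2$ if $\eta_1$ is small.

Set $\lambda=\max(1,\lambda^*/2)$ and maximize $|\mathcal Dw_t|-\lambda\eta\Theta_{\sigma(\bar x,t)}$. The supremum is positive, whereas $\mathcal Dw_t\to0$ as a gap closes. It is therefore attained at a triple $x$ in the interior, with $Z>\eta_1\sigma$. Write $\sigma$, $\Theta$ and $\Gamma$ for the values at this triple. Choose $(\epsilon_1,\epsilon_2,\epsilon_3)=\pm(1,-1,1)$ so that

$$\mathcal D^\epsilon w_t:=\sum_i\epsilon_ic_iw_t(x_i)>\eta\Theta.$$

We call the triple *balanced* if $z\ge\eta_2Z$. Otherwise, by symmetry, assume that $z=z_1<\eta_2Z$. One of $i\in\{1,2\}$ has $\epsilon_i=1$, and we vary that point alone. Since $w_t+Q$ is convex, maximality gives

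$$\lambda\eta\,\partial_i^2\big[\Theta_{\sigma(\bar x,t)}\big]\ge-Mc_i .$$

By (P3), the dependence of $\sigma$ on $\bar x$ contributes only $o(\Gamma)$ to this derivative. Hence, in the unbalanced case,

$$\eta(\sigma/z)^{1/2}\le C, \tag{8}$$

with $C$ independent of $\eta_2$ and $\eta$. In both cases $z\ge c\sigma$, where $c$ may depend on the three small constants.

**[2] Going back in time.** Put

$$\zeta=\min(z,\sqrt N),\qquad r=\zeta N^{-\gamma},\qquad\tau=r^2N^{-2\gamma},\qquad t_0=t-\tau.$$

Lemma 2.4 applies at each $x_i$ with $\delta=\gamma$. Indeed, $\sigma_1\ge N^{7\gamma}$ gives $r\ge N^{5\gamma}$, and $rB\le N$. Moreover $R=\zeta N^{\gamma/2}\ge c\sigma N^{3\gamma/8}$, so (7) supplies the oscillation bound before time $t$.

Let $\mathcal G=\Gamma+\Theta/N$. By (P1), $\mathcal G\ge c\Gamma(1+z^2/N)$, and so

$$\mathcal G/Z\ge c(\sigma/\zeta)^{1/2},\qquad \mathcal G/Z\ge c(\sigma z)^{1/2}/\zeta,\qquad \tau\mathcal G=o(\Theta).$$

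We also have

$$\mathcal E/\tau=N^{5\gamma/2}\zeta^{-1/2}\log N+\zeta BN^{-1-\gamma},\qquad\sigma^{1/2}\ge BN^{-1/4-\gamma/2}\ge N^{7\gamma/2}.$$

These bounds, together with $\mathcal DJ_0=O(z_1z_2/N)$, give

$$Z\mathcal E+Z\sqrt{z\tau}\log N+\tau|\mathcal DJ_0|=o(\tau\mathcal G). \tag{9}$$

By (2), (3) and (9), for $t_0\le u\le t$,

$$\mathcal D^\epsilon w_u=\mathcal D^\epsilon(w_{t_0}-K_{t_0,u})-\frac\alpha N\int_{t_0}^u\mathcal D^\epsilon w_{u'}\,du'+o(\tau\mathcal G). \tag{10}$$

By (5) and (7), $|\mathcal DK_{t_0,u}|\le CZr(\sigma z)^{1/2}+o(\Theta)=o(\Theta)$. The integral term is $O(\tau\Theta/N)=o(\Theta)$, because (6) holds before time $t$. Thus $\mathcal D^\epsilon w$ changes by only $o(\Theta)$ during $[t_0,t]$. In particular,

$$\mathcal D^\epsilon w_u\ge\eta\Theta/2\qquad(t_0\le u\le t). \tag{11}$$

**[3] Advancing the points one at a time.** For every triple $y$ with $|y_i-x_i|\le r$, (6) at time $t_0$ gives

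$$\sum_i\epsilon_ic_i(y)w_{t_0}(y_i)\le\eta\Theta_{\sigma^*}(y). \tag{12}$$

Here we can take $\sigma^*=\sigma(1+o(\tau/N))$, since $r\log N=o(\tau)$. Define, with the supremum over these triples,

$$\kappa_i=\max\Big\{-\frac1{2M},\ \sup_y\frac{\eta\,\partial_i^2\Theta_{\sigma^*}(y)}{c_i(y)}\Big\}.$$

By (P3), $\kappa_i\le1/(2M)$ when $\eta$ is small.

Fix the other two points, and allow arbitrary numbers in place of their values of $w_{t_0}$. An inequality of the form (12) then reads $\epsilon_iw_{t_0}(y_i)\le\Phi(y_i)$ with $\Phi''\le\kappa_i$. Bound $\Phi$ by its tangent at $x_i$ plus $\kappa_i(y_i-x_i)^2/2$, and expand $Q$ to second order. Lemma 2.4 with curvature $q'(x_i)+\epsilon_i\kappa_i$ yields

$$U_i:=\epsilon_i(w_{t_0}-K_{t_0,t})(x_i)+\tau\epsilon_iJ_0(x_i)-\tau d_i\kappa_i-C\mathcal E\le\Phi(x_i).$$

Here $d_i\in[c,C]$ is a value of $-\partial_\rho J(x_i,\cdot)$ between $q'(x_i)$ and $q'(x_i)+\epsilon_i\kappa_i$. The number $U_i$ does not depend on the other two points.

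We may therefore set $y_i=x_i$ in (12) and replace $\epsilon_iw_{t_0}(y_i)$ by $U_i$, keeping the inequality for all positions of the remaining points. Doing this for $i=1,2,3$ in turn and using (9), we obtain

$$\mathcal D^\epsilon(w_{t_0}-K_{t_0,t})\le\eta\Theta+\tau\sum_ic_id_i\kappa_i+o(\tau\mathcal G). \tag{13}$$

**[4] The sum is negative.** In the unbalanced case, (P3) and (8) give $\kappa_1,\kappa_2\le-c\eta(\sigma/z)^{1/2}$ and $c_3\kappa_3\le C\eta_2^{3/2}\eta\Gamma$. For small $\eta_2$, the sum in (13) is at most $-c\eta\Gamma$.

In the balanced case, $\kappa_i=O(\eta)$ and $c_i\kappa_i=\eta\partial_i^2\Theta+o(\Gamma)$. The three numbers $d_i$ agree up to $O(\eta)+o(1)$. By (P2), the sum is again at most $-c\eta\Gamma$ once $\eta$ is small.

Combining (10), (11) and (13) gives

$$\mathcal D^\epsilon w_t\le\eta\Theta-c\eta\tau\Gamma-\frac{\alpha\eta\tau}{2N}\Theta+o(\tau\mathcal G)<\eta\Theta.$$

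This contradicts the choice of the triple and proves (6). $\square$

Proposition 2.1 controls differences of $g$. The restoring term in (3) controls its averages.

**Proposition 2.2** *Under the hypotheses of proposition 2.1, $\mathcal B(\theta-\gamma/9)$ holds. Moreover, w.h.p., $|w_t(3N/4)-w_t(N/4)|\le N^{1+\gamma}$ for all $t\ge CN\log^2N$.*

**Proof:** Use lemma 2.4 with $\delta=\gamma/8$, $r=N^{1/2-\delta}$ and $\tau=N^{1-4\delta}$. Its hypotheses follow from proposition 2.1, since $\sigma_1\le N^{1/2-3\gamma/4}$ and $rB\le N$. On intervals of length $O(\sqrt N)$ we have $\operatorname{osc}g\le CBN^{-4\delta}$. The error in (5) is therefore $O(\tau BN^{-1/2-\delta})$.

Let $A_t=w_t(x+z)-w_t(x)$, where $x,x+z\in I_\beta$ and $z\ge\sqrt N$. By (2), (3) and (5), for $0\le u\le\tau$,

$$A_{t+u}-A_t=-\frac\alpha N\int_t^{t+u}A_{u'}\,du'+O(\tau\Upsilon),\qquad\Upsilon=BN^{-1/2-\delta}+\frac zN+\sqrt{\frac z\tau}\log N.$$

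As $\tau=o(N)$, this implies $|A_{t+\tau}|\le(1-\alpha\tau/(2N))|A_t|+C\tau\Upsilon$. After a further time $N\log^2N$, we have $|A_t|\le CN\Upsilon$.

For $z=\sqrt N$, this says that the average of $g$ on $[x,x+z]$ is $O(BN^{-\delta})$. Adding the oscillation gives $|g|\le CBN^{-\gamma/8}$, which proves the first claim. Taking $z=N/2$ proves the second. $\square$

Start from lemma 2.5 and apply proposition 2.2 finitely many times. This proves $\mathcal B(1/4+4\gamma)$. With proposition 2.1, we obtain w.h.p., on $I_\beta$ and for $t\ge CN\log^2N$,

$$|g_t|\le N^{1/4+4\gamma},\qquad|g_t(y)-g_t(y')|\le CN^{7\gamma/2}\max\{N^{7\gamma},|y-y'|\}^{1/2}. \tag{14}$$

**Theorem 2.1** *Assume A.1–A.3. Fix $\alpha\in(0,1]$, $\beta\in(0,1/2)$ and $\varepsilon>0$. As $S\to\infty$, uniformly in $n\ge S\log^3S$ and in $\hat v^0$:*

*(a) w.h.p., $\ \max_{j\in\mathcal J_\beta}|\hat v_j^n-v_j|\le S^{-3/8+\varepsilon}$;*

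*(b) with probability tending to one, $\ |\mathcal J_\beta|^{-1}\sum_{j\in\mathcal J_\beta}|\hat v_j^n-v_j|\ge S^{-3/8-\varepsilon}$.*

**Proof:** Part (a) is (14) divided by $N$, with $\gamma$ small.

For (b), let $t=n/N$, $z=\sqrt N$ and $A_t=w_t(x+z)-w_t(x)$. Use (5) with $\delta=\gamma$, $r=N^{1/2-11\gamma}$ and $\tau=N^{1-24\gamma}$. By (14), the fluxes at $x$ and $x+z$ during $(t-\tau,t]$ differ by $O(N^{3/4-13\gamma})$.

W.h.p., $O(z\tau)$ samples fall in the cells meeting $[x,x+z]$ during this time. Replacing their $a_k$ by $b_k$ costs $O(z\tau N^{-3/4+4\gamma})=O(N^{3/4-20\gamma})$. Hence, w.h.p.,

$$A_t=A_{t-\tau}+\sum_kb_k\big(\chi_k(x+z)-\chi_k(x)\big)+O(N^{3/4-13\gamma}).$$

The sum is independent of $A_{t-\tau}$. Its terms are i.i.d., bounded and centered, and its variance is of order $z\tau=N^{3/2-24\gamma}$. By the central limit theorem, $|A_t|\ge N^{3/4-12\gamma}/\log N$ with probability $1-o(1)$, uniformly in $x$.

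Divide $I_\beta$ into intervals of length $z$, discarding any remainder. By Markov's inequality, with probability tending to one, at least half of them satisfy this bound. On each such interval, the average of $|g_t|$ is at least $N^{1/4-12\gamma}/\log N$. Divide by $N$ and take $\gamma$ small. $\square$

Averaging the iterates reduces the variance. To benefit from it we need a much smaller bound on the bias, which comes from showing that the algorithm is local. Put $L=N^{8\gamma}$ and $\Lambda=\sqrt N L^2$.

**Lemma 2.6** *Consider two rescaled runs $h,\tilde h$ that satisfy A.1–A.2, with one common noise law at all slopes. Either run may be translated horizontally by a whole number of cells and vertically by $O(N)$. Let $W$ be a grid interval of half-length $\Lambda\log^2N$, up to rounding, centered at $x$ and contained in the set $I_\beta$ of each run. If their targets satisfy $q\le\tilde q$ on $W$, then at time $t=\lceil S\log^3S\rceil/N$,*

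$$\mathbb Eh_t(x)\le\mathbb E\tilde h_t(x)+O(N^{-A})\qquad\text{for every }A.$$

**Proof:** Couple the runs so that either both sample the same cell of $W$ with the same noise, or both sample outside $W$. Put

$$u=h-\tilde h,\qquad\phi(y)=e^{-|y-x|/\Lambda},\qquad V=\int_W\phi\,u_+^2 .$$

Call a quantity negligible if it is $O(N^{-A})$ for every $A$.

By (14), after time $CN\log^2N$, w.h.p. neither run is constant on an interior interval of length $L$. An iteration changes a run only on an interval containing $s$ on which its new value is constant. Samples outside $W$, or within $2L$ of its ends, thus have a negligible effect on $V$. For any other sample, both projections act inside a grid interval $U\subset W$ around $s$ of length $O(L)$.

Before projection, the step multiplies $u_+$ on the sampled cell by at most $1-\alpha$. On average, this reduces $V$ by at least $\alpha V/N^2$, up to a negligible term.

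Let $y,\tilde y$ be the vectors before projection, and $h',\tilde h'$ the vectors after it. Write $u=y-\tilde y$ and $u'=h'-\tilde h'$ for this step. Test the two projection inequalities on $U$ against the monotone vectors $\min(h',\tilde h')$ and $\max(h',\tilde h')$. This gives $\int_U(u-u')u'_+\ge0$. With $d=u'_+-u_+$, it follows that

$$\int_U\big((u'_+)^2-u_+^2\big)\le-\int_Ud^2 .$$

On $U$ we have $\phi=\phi(s)(1+O(L/\Lambda))$. The Cauchy–Schwarz inequality therefore gives

$$\int_U\phi\big((u'_+)^2-u_+^2\big)\le C(L/\Lambda)^2\int_U\phi\,u_+^2 .$$

The average of the right side over $s$ is at most $CL^3V/(\Lambda^2N)=CV/(LN^2)$.

Since $V\le CN^3$ always, exceptional events contribute negligibly. Thus each iteration multiplies $\mathbb EV$ by at most $1-\alpha/(2N^2)$, up to a negligible term. After a further time $N\log^2N$, $\mathbb EV$ is negligible. Finally, $u_+(x)^2\le CNV$. $\square$

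**Theorem 2.2** *Assume A.1–A.2, and suppose that all $\xi_j$ have the same law. Fix $\alpha\in(0,1]$, $\beta\in(0,1/2)$ and $\varepsilon>0$. For all $n\ge2S\log^3S$,*

$$\max_{j\in\mathcal J_\beta}\mathbb E(\bar v_j^n-v_j)^2\le CS^\varepsilon\Big(\frac1S+\frac{S^{1/4}}n\Big).$$

*In particular, $S=\lfloor n^{4/5}\rfloor$ gives mean square error $O(n^{-4/5+\varepsilon})$.*

**Proof:** We may assume $\beta<1/4$. Fix $x=j/N\in I_\beta$ and $t=\lceil S\log^3S\rceil/N$. Let $q^{\rm lin}$ be the tangent to $q$ at $x$, and let $h^{\rm lin}$ be a run with this target. It satisfies the assumptions with a larger $M$.

On $W$ we have $|q-q^{\rm lin}|\le N^{33\gamma}$. Apply lemma 2.6 in both directions, with vertical translations of this size, to obtain

$$|\mathbb Eh_t(x)-\mathbb Eh^{\rm lin}_t(x)|\le2N^{33\gamma}.$$

Translating a linear target along its own graph leaves it unchanged. Lemma 2.6 therefore also shows that $\mathbb E(h_t^{\rm lin}-\bar q^{\rm lin})$ has the same value on all cells of $I_\beta$, up to a negligible error. By the second claim of proposition 2.2, this value is $O(N^\gamma)$. Restarting the chain, we conclude that

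$$|\mathbb E\hat v_j^k-v_j|\le CN^{33\gamma-1}\qquad\text{for all }k\ge S\log^3S.$$

By (14), the variance of each of these iterates is at most $CS^{-3/4+4\gamma}$. Now drive two copies of the algorithm with the same samples. Because $\Pi$ is nonexpansive, their expected squared distance contracts by a factor at most $1-\alpha/S$ per iteration. Covariances at lags above $S\log^2S$ are consequently negligible. Hence

$$\operatorname{Var}\bar v_j^n\le C\,\frac{S\log^2S}{n}\,S^{-3/4+4\gamma}+\frac CS .$$

Add the squared bias and take $\gamma$ small. $\square$

**Remark:** The proofs use the fact that the projection preserves the sum of the slopes, so they do not cover the original leveling rule. They also require uniform sampling and say nothing about the ends of the domain. Theorem 2.1 covers the newsvendor problem, but theorem 2.2 does not, because newsvendor noise changes with the order quantity. We have not proved the rate $n^{-2/5}$ for such noise.

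## A Appendix: Proofs of Lemmas

We first explain how lemma 2.1 applies to the periodic model. Let $W$ lie in its sampling interval. On $W$, the function $b\psi_s$ differs by an affine function from $e_{s,b}$ if $s\in W$, and from zero otherwise. Here we take the lower of the two limits at a jump, which does not change conv. Adding these affine functions turns $(G_k)$ into a sequence of updates with tolerance zero. Their sum has bounded, centered, independent terms, so it satisfies a bound of the form (4) on $W$.

**Proof of Lemma 2.2:** Take $\rho=1$ and $p=\ell$. Put $\Lambda_\ell=\ell^{3/2}\log\ell$ and $k_0=\lceil\ell^3\rceil$.

*Approximate linearity.* For $k\le k_0$, (4) gives $\mathbb E\sup|G_k-P+j_\ell(k)|\le C\Lambda_\ell$. Restart at step $k$ and use the fact that conv is nonexpansive in the supremum norm. For every $k'$,

$$|j_\ell(k+k')-j_\ell(k)-j_\ell(k')|\le C\Lambda_\ell .$$

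Decompose $kk_0$ first into blocks of length $k$ and then into blocks of length $k_0$. With $\mu_\ell=\ell j_\ell(k_0)/k_0$, this gives $|j_\ell(k)-\mu_\ell k/\ell|\le C\Lambda_\ell$ for $k\le k_0$. Restarting again proves the stated estimate for all $k$, with $\mu_\ell$ in place of $\mu$. We also have $0\le\mu_\ell\le C\ell$ and $|j_\ell(k+1)-j_\ell(k)|\le C$.

*Dependence on the period.* Let $\ell$ be large, $\ell'\in[\ell/2,2\ell]$, and $\kappa=C_1\Lambda_\ell/\ell^2$. Compare the model $G$ started from $y^2/2$, with period $\ell$, to a model $\tilde G$ started from $(1+\kappa)y^2/2$, with period $\ell'/\sqrt{1+\kappa}$.

Draw $2\ell$ samples per unit time uniformly on $[-\ell,\ell]$. Give each model the samples that fall in its period centered at zero. By (4) and concentration of the sample counts, with positive probability we have, for all $t\le\ell^2$,

$$G_t(y)-\tilde G_t(y)=-\kappa y^2/2+\Delta t+O(\Lambda_\ell),\qquad\Delta=\frac{\mu_{\ell'}}{\sqrt{1+\kappa}}-\mu_\ell ,$$

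and the affine corrections on $W=[-\ell/8,\ell/8]$ are $O(\Lambda_\ell)$. The implied constants do not depend on $C_1$. If $\Delta>0$, repeated use of lemma 2.1 gives

$$\Delta\ell^2\le\max\{0,\ \Delta\ell^2-\kappa\ell^2/128\}+C\Lambda_\ell .$$

For large $C_1$, this forces $\Delta\le\kappa$. Thus $\mu_{\ell'}\le(1+\kappa)(\mu_\ell+\kappa)$, and we may also interchange $\ell$ and $\ell'$. Summing over dyadic scales shows that $\mu_\ell$ converges to some $\mu\le C$, with $|\mu_\ell-\mu|\le C\ell^{-1/2}\log\ell$. This proves the estimate.

*Positivity.* Since $b$ is centered, $\ell[j_\ell(k+1)-j_\ell(k)]$ is the expected area removed by conv in one period. Put $\Delta_s=G_k(s+1)-2G_k(s)+G_k(s-1)$, whose average over $s$ is $1$.

Suppose that $b>0$. Bound the new convex function above by its chord on $[s,s+1]$, and bound $G_k$ below by extending its chord on $[s-1,s]$. The height removed at $s+u$, for $0<u<1$, is then at least $b-u(\Delta_s+b)$. The case $b<0$ is symmetric. The area is therefore at least $b^2/(2\Delta_s+2|b|)$. Jensen's inequality gives $\mu\ge\mathbb E[b^2/(2+2|b|)]\ge c$.

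Monotonicity in convex order follows from the concavity of $G_k(y)$ in each $b_i$. Multiplying both $b$ and $P$ by $\lambda$ multiplies $G_k$ by $\lambda$ and $\ell$ by $\sqrt\lambda$. This gives the factor $\lambda^{3/2}$. $\square$

**Proof of Lemma 2.3:** We may assume $B\le CN$. Drive a periodic model of period $p$, started from $P$, by the pairs $(s_k,b_k)$ that fall in $W$ after time $t_0$. W.h.p., their number up to time $t$ is

$$p(t-t_0)+O\big((\sqrt m+\log N)\log N\big).$$

By A.3, given its position, each $b_k$ lies in convex order between $\lambda^{-1}$ and $\lambda$ times a variable of law $\nu_x$, where $\lambda=1+Cp/N$. By concavity, $\mathbb EG_k$ lies between the means of the two corresponding homogeneous models. The effect of $\lambda$ on the leading term in lemma 2.2 is $O(k\rho^{-1/2}/N)=O(kB/N)$.

Since $\sqrt m\le\ell^{3/2}+m\ell^{-3/2}$, lemma 2.2 and (4) give, w.h.p.,

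$$G_t=P-(t-t_0)J(x,\rho)+O(\mathcal E_0).$$

The affine corrections and $\sum b_k\chi_k$ are also $O(\mathcal E_0)$ on $W$. A union bound makes these estimates simultaneous over $W$, the times, and a net of values of $\rho$ with spacing $N^{-10}$. The affine part of $P$ plays no role in them.

For a sample in $W$ we have $|a-b|\le CB/N$. This proves the claim about $X$, because samples outside $W$ add only constants on $W$.

Such a sample also updates $H$ by $e_{s,b}$ with tolerance $CB/N$. To see this, note that the new function $H'$ has kinks only at grid points where $H'=H+a\chi$. Outside the sampled cell, $a\chi$ and $e_{s,b}$ differ by at most $|a-b|$. Inside it, $H'-H$ has slope at most $2B$ in absolute value, so $H'-H\le\min(0,a)+2B/N$.

Subtract from $H_t$ the constants contributed by samples outside $W$. The result equals $H_{t_0}-K_{t_0,t}+O(\mathcal E_0)$, and samples outside $W$ update it by zero with tolerance zero. Apply lemma 2.1 repeatedly, in both directions, to this sequence and the corrected periodic model. The tolerances sum to $O(\mathcal E_0)$, which proves the lemma. $\square$

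**Proof of Lemma 2.4:** We work on the event of lemma 2.3.

**[1] A rough bound on the flux.** We first show that $K_{t_0,u}(y)=o(r^2)$ for $|y-x|\le r$ and $u\le t$.

Let $W$ be $[y-R,y+R]$, rounded to the grid, and let $\rho'=N^{-7\delta/2}$. Let $P_1$ be a supporting line of $H_{t_0}$ at $y$ plus $\rho'((\cdot-y)^2-2R^2)/2$. Define $D$ as in lemma 2.3, using $P_1$ and $J(y,\rho')$. Then $D_{t_0}\ge0$ on $W$, and

$$\mathcal E_0\le Cr^{3/2}\log N+Cr^2N^{-\delta/2}=o(r^2).$$

Since $K\ge0$, we also have $D_u(y)\le\rho'R^2+C\tau/\sqrt{\rho'}=o(r^2)$.

We prove by induction that $D\ge0$ at both endpoints of $W$. Suppose this holds through some time $u<t$. Lemma 2.3 gives $D_u\ge-C\mathcal E_0$ on $W$. For an endpoint $y_1$, the oscillation hypothesis and $q'\ge1/M$ give

$$H_u(y)+H_u(y_1)-2H_u\big((y+y_1)/2\big)\ge R^2/(5M).$$

Replacing $H_u$ by $D_u$ changes this second difference by only $O(\mathcal E_0+\rho'R^2)=o(R^2)$. Hence $D_u(y_1)\ge cR^2$. The next iteration lowers this by at most $C$, which completes the induction.

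Lemma 2.3 now gives $D_u(y)\ge-C\mathcal E_0$ for all $u\le t$. Therefore $K_{t_0,u}(y)=o(r^2)$.

**[2] Improving the bound.** Now define $D$ using the given $P$ and $J(x,\rho)$, and suppose that $H_{t_0}\le P$. Put $k=\lceil1/\delta\rceil$. Let $d_i$ be the maximum of $D_+$ over $|y-x|\le ir/k$ and times in $[t_0,t]$. Since $K\ge0$, we have $d_k\le C\tau=o(r^2)$.

For $i<k$ and $|y-x|\le ir/k$, apply lemma 2.3 on the largest grid interval within distance $r/k$ of $y$. Use the quadratic

$$P+\kappa(\cdot-y)^2/2,\qquad\kappa=8k^2d_{i+1}/r^2=o(1).$$

Because $J$ decreases with curvature, the resulting difference is at most $C\tau r/N$ on the parabolic boundary. This allowance covers the change from $J(x,\cdot)$ to $J(y,\cdot)$. On this interval $\mathcal E_0\le C\mathcal E$. Evaluating at $y$ gives

$$d_i\le C\kappa\tau+C\mathcal E\le CN^{-2\delta}d_{i+1}+C\mathcal E .$$

After $k$ steps we obtain $d_0\le C\mathcal E$, which is the first claim.

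If $H_{t_0}\ge P$, use $(-D)_+$ and subtract $\kappa(\cdot-y)^2/2$ instead. The starting bound $d_k=o(r^2)$ is then supplied by [1], and the rest is unchanged. $\square$

**Proof of Lemma 2.5:** We always have $|g|\le CN$. It is enough to show that a bound $B\in[\sqrt N,CN]$ on $I_\beta$ improves, after a further time $N\log^2N$, to $C(NB\log^2N)^{1/3}$ on $I_{2\beta}$. Finitely many repetitions then reach any exponent above $1/2$. By symmetry, we only bound $g$ from above.

Fix a grid point $x\in I_{2\beta}$. On the cell with right endpoint $y$, define

$$\phi=q(x)+(4M/\beta)(y-x)_+ .$$

This function is nondecreasing and $\phi\ge\bar q$. It exceeds $MN$ to the right of $I_\beta$.

While the assumed bound holds, monotonicity of $h$ confines $\{h>\phi\}$ to a fixed interval $U$ of length $O(B)$. The increase of $h$ over the unit neighborhood of $U$ is also $O(B)$. If $B\ge cN$, we simply take $U=[0,N]$.

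Let $V=\int(h-\phi)_+^2$, and let $h'$ be the next iterate. The function $h'$ is constant on the support of $h'-h$. This support lies to the right of the sampled cell if $a>0$ and to its left if $a<0$, including that cell in both cases. Also $\int(h'-h)=a$. Hence

$$V'-V\le2\int(h'-\phi)_+(h'-h)\le2a\,(h'(s)-\phi(s))_+ .$$

Extend $h$ by $-MN$ on the left of its domain and by $MN$ on the right. The area constraint gives $|h'(s)-h(s)|\le C+h(s+1)-h(s-1)$. Therefore

$$V'-V\le\Big[2a\,(h(s)-\phi(s))_++C\big(1+h(s+1)-h(s-1)\big)\Big]1_U(s).$$

The right side is bounded by $CB$ in absolute value. Its conditional variance is at most $CB^3/N$. By (1), its conditional mean is at most $-2\alpha V/N^2+CB/N$.

Iterate this inequality. Apply Freedman's inequality to the geometrically weighted martingale terms, stopped when the assumed bound first fails. After time $N\log^2N$, w.h.p.,

$$V\le CNB+C\sqrt{NB^3}\log N+CB\log^2N\le CNB\log^2N.$$

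If $g(x)=d\ge1$, monotonicity gives $h-\phi\ge d/2$ on an interval of length $cd$ to the right of $x$. Thus $V\ge cd^3$. A union bound over grid points and times completes the proof. $\square$
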